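# The Exact Exponent of Data-Oblivious Graph Building by Sorting and Random Leaders

Claude

*Autonomous unpublished manuscript*

## Abstract

The Stars algorithms of Carey et al. build a similarity graph by repeatedly hashing or sorting the data and comparing records with randomly chosen leaders. They capture $c$-approximate $k$-nearest neighbors at cost $n^{1+O(1/c)}$. We determine the best exponent that this approach can reach. Our model allows any data-independent hash function or ordering of the feature space, and any comparison pattern fixed in advance. It charges each round for its $n$ keys and its comparison budget.

At any fixed recall strictly between $0$ and $1$, and in dimension at least polylogarithmic in $n$, the optimal worst-case cost is $\tilde\Theta\big(n(n/k)^{\theta}\big)$. Here $\theta=\min\{1,\frac1{c-1}\}$ for Jaccard and cosine similarity, and $\theta=\min\{1,\frac1{c^2-1}\}$ for angular similarity. For $c>1$ these exponents strictly exceed the corresponding locality sensitive hashing exponents $1/c$ and $1/c^2$. The lower bound holds even if each record needs only one approximate neighbor. The hard datasets have distinct points when $k=1$ and repeated feature vectors when $k>1$.

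## 1 Introduction

Large graph building systems decide cheaply which pairs of records to compare, and spend their effort on the comparisons. The Stars framework [1] makes this decision in two ways. Stars 1 hashes the records and compares each bucket with a random leader. Stars 2 sorts the records by a string of hash values, cuts the list into windows, and compares each window with a few random leaders. In both cases the work per record is bounded in advance, however the data is clustered.

With approximation factor $c=1/\epsilon$, these algorithms run in time $n^{1+O(\epsilon)}$. One could hope to lower the exponent with a better hash family, a space-filling curve in place of lexicographic order, or a different arrangement of windows and leaders. The natural target is $n^{1+1/c}$, since $1/c$ is the optimal exponent of data-independent locality sensitive hashing (LSH) in Hamming space [15].

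We show that this target cannot be reached, and we find the true limit. Section 2 defines *oblivious schemes*, which include both Stars algorithms and all the modifications just listed. Let $C=c$ for Jaccard and cosine similarity, let $C=c^2$ for angular similarity, and put

$$\theta=\frac{1}{\max\{1,\,C-1\}}.$$

In Section 3.1 we prove that every oblivious scheme has cost $\tilde\Omega(n(n/k)^\theta)$ on datasets that may repeat feature vectors (Theorem 3.1). For nearest neighbors, threshold spanners and approximate connected components, the bound is $\tilde\Omega(n^{1+\theta})$ already on distinct points. In particular, when $C\le2$, no data-independent ordering improves on randomly chosen global leaders by more than logarithmic factors.

In Section 3.2 we match the bound with a variant of Stars 2 that uses all window sizes at once (Theorem 3.5). In Section 3.3 we show that $\tilde\Theta((n/W)^\theta)$ data-independent orders are necessary and sufficient to place an approximate nearest neighbor of every point within $W$ positions of it (Theorem 3.6).

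The exponent has a simple explanation. Let $q$ be at distance $r$ from $p$, and surround $q$ with $n$ points at distance $(c-1)r$ from $q$ and $cr$ from $p$. A hash of length $\ell$ keeps about $ne^{-\ell cr}$ of these points with $p$ on average. In the rare rounds where it keeps $q$ with $p$, it keeps about $ne^{-\ell(c-1)r}$ of them. A search algorithm pays the average and can afford to scan one crowded bucket. A fixed window or a random leader needs the successful bucket itself to be small. Our main task is to show that no ordering, however unlike a hash table, avoids this effect.

### 1.1 Related Work

**Lower Bounds for Hashing.** Following Motwani, Naor and Panigrahy [14], O'Donnell, Wu and Zhou [15] proved the optimal LSH lower bounds $1/c$ for Hamming distance and $1/c^2$ for Euclidean distance. This is the closest earlier result. Their proof uses log-convexity of noise stability, and ours follows the same plan of comparing two noise rates. Orderings lead to bilinear forms in two different functions, for which log-convexity can fail. We use an inequality of Sağlam [16] in its place. Data-dependent hashing attains the smaller exponents $1/(2c-1)$ and $1/(2c^2-1)$ [3], with matching lower bounds for list-of-points data structures [4]. Those algorithms lie outside our model.

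**Search in Sorted Orders.** Charikar [11] answers Hamming queries with $O(n^{1/c})$ sorted lists, using common prefix lengths to decide how far to scan each one. LSH Forest [8], the origin of the sorting step in Stars 2, also adapts to prefix lengths. Andoni, Razenshteyn and Shekel Nosatzki [5] analyze a data-dependent version of it. Theorem 3.6 shows that replacing the adaptive scan by fixed windows costs a polynomial factor. Locality-sensitive orderings [10, 12] control all points of the space between a given pair. At constant stretch the known Euclidean families have size exponential in the dimension, whereas our bounds are in terms of $n$. Dependence on the ratio $n/k$ appears earlier in LSH range reporting [2].

**Two-Hop Spanners.** Har-Peled, Indyk and Sidiropoulos [13] showed that Euclidean two-hop spanners can require $n^{1+\Omega(1/c^2)}$ edges. Krauthgamer and Petruschka [7] simplified the proof and allowed Steiner points. These bounds apply to all constructions but leave the constant in the exponent open. Andoni, Paez, Singal and Zhang [6] study spanner construction with nearest neighbor oracles. Our bound concerns the cost of finding edges, and it applies even when $n$ edges suffice.

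## 2 Preliminaries

We consider three similarity measures $\mu$ on a feature space $\mathcal X$. The *Jaccard* similarity of nonempty subsets of a finite universe is $|x\cap y|/|x\cup y|$. For unit vectors at angle $\alpha$, the *cosine* similarity is $\cos\alpha$ and the *angular* similarity is $1-\alpha/\pi$. As in [1], approximation refers to the dissimilarity $D=1-\mu$.

Throughout, $c\ge1$ is fixed, $C$ and $\theta$ are as above, $n$ is sufficiently large, and $L=\ln n$. Implicit constants may depend on $c$, and tildes hide powers of $L$.

**Nearest Neighbors.** A dataset $P$ is a list of $n$ records, each with a feature in $\mathcal X$. Features may repeat. For $1\le k<n$, let $N_k(p)$ be the $k$ records other than $p$ that are closest to $p$, and let $r_k(p)$ be the largest of their dissimilarities to $p$. Put

$$A_p=\{x\in P: D(p,x)\le c\,r_k(p)\}.$$

**Definition 2.1.** A graph $G$ on $P$ is *$(k,c)$-covering* if every $p$ has a neighbor in $A_p\setminus\{p\}$. For $\delta\in[0,1)$, it is a *$(k,c,\delta)$-two-hop spanner* if, for every $p$, at least $(1-\delta)k$ members of $N_k(p)$ are within two hops of $p$ in $G[A_p]$.

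Up to whether $p$ counts as its own neighbor, the guarantee of [1, Theorem 3.4] lies between these two. We prove the lower bound for the weaker and the upper bound for the stronger. Following [1], an *$(r_1,r_2)$-two-hop spanner* has only edges of similarity at least $r_1$, and joins every pair of similarity at least $r_2$ within two hops.

**Oblivious Schemes.** For a graph $\Gamma$, we write $|\Gamma|$ for its number of edges.

**Definition 2.2.** An *oblivious scheme* is a random sequence of rounds, drawn independently of the dataset. The rounds may be correlated with each other. Each is of one of two types.

- A *sorting round* consists of a total order $\prec$ on $\mathcal X$ and a graph $\Gamma$ on $[n]$. It sorts the records by feature, arranging equal features arbitrarily, and compares the pairs whose positions are adjacent in $\Gamma$. Its cost is $n+|\Gamma|$.
- A *bucket round* consists of a function $h$ on $\mathcal X$ and a graph $\Gamma_b$ on $[b]$ for each $b\le n$. It arranges each bucket of $h$ in uniformly random order, and compares according to $\Gamma_b$ if the bucket has $b$ records. Its cost is $n+n\max_b|\Gamma_b|/b$.

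The output is any subgraph of the compared pairs. The cost of the scheme is the expected total cost of its rounds.

Stars 1 consists of bucket rounds, also when it uses several leaders or randomly splits large buckets. Stars 2 consists of sorting rounds, provided that ties between distinct features are broken by a data-independent order. We place no limit on the time needed to evaluate $h$ or $\prec$.

**Noise on the Cube.** For $x\in\Omega=\{-1,1\}^d$, let $T_t(x,\cdot)$ be the distribution obtained by flipping each coordinate independently with probability $(1-e^{-t})/2$. The matrices $T_t$ are symmetric and satisfy $T_tT_{t'}=T_{t+t'}$. Inner products and norms on $\Omega$ use the uniform probability measure.

We embed $\Omega$ in $\mathcal X$ by $x\mapsto x/\sqrt d$, or by $x\mapsto\{(i,x_i):i\in[d]\}$ for Jaccard similarity. Points that differ in a fraction $y$ of the coordinates then have dissimilarity

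$$\psi(y)=\frac{2y}{1+y}\ \ \text{(Jaccard)},\qquad \psi(y)=2y\ \ \text{(cosine)},\qquad \psi(y)=\frac2\pi\arcsin\sqrt y\ \ \text{(angular)}.\tag{1}$$

## 3 The Cost of Oblivious Graph Building

This section states the results and describes the constructions. The proofs are in the appendix. All lower bounds assume that the dimension, or the universe size, is at least $2\lceil L^8\rceil$.

### 3.1 A Lower Bound for Buckets and Sorted Orders

The hard dataset hides one close pair inside a cloud centered at one of its two points. Uniform background points and a random cloud size make the position of that point in any sorted list unpredictable.

> **The hard dataset** (for $n\ge100k$)
>
> **Parameters:** $d=\lceil L^8\rceil$, $\ a=L^{-2}$, $\ s=1/\theta+1/L$, and $m=1+\lfloor (n-2)/(10k-9)\rfloor$.
>
> 1. Draw $q$ uniformly from $\Omega$, and draw an integer $N$ uniformly from $[(m-1)/4,(m-1)/2]$.
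> 2. Independently draw $N$ points from $T_{sa}(q,\cdot)$ and $m-1-N$ uniform points. These points and $q$ are the $m$ *sites*.
> 3. Draw a uniformly random composition of $n-1$ into $m$ positive parts. Use the parts as the numbers of records at the sites.
> 4. Add one record $p$ drawn from $T_a(q,\cdot)$.

Note that $m=\Theta(n/k)$, and that every site holds exactly one record when $k=1$.

**Theorem 3.1.** *Fix any of the three similarity measures, and let $1\le k<n$. Suppose an oblivious scheme outputs a $(k,c)$-covering graph with probability at least $1/2$ on every dataset of $n$ records. Then its cost is*

$$\Omega\!\left(\frac{n\,(n/k)^{\theta}}{\log^{11}n}\right).$$

*For $k=1$, it suffices that the scheme succeed on datasets with distinct features.*

The proof shows that a cheaper scheme is unlikely ever to compare $p$ with a record at $q$. Allowing more hops therefore does not help, and the bound extends to the other tasks in [1].

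**Corollary 3.2.** *There is a threshold $r=r(n)>0$ with the following property. Any oblivious scheme that outputs a $(1-cr,1-r)$-two-hop spanner with probability at least $1/2$ on every set of $n$ distinct points has cost $\Omega(n^{1+\theta}/\log^{11}n)$. This remains true if paths of any length are allowed.*

The key step is the following inequality. Roughly, it says that a few intervals which rarely contain a point of the cloud also rarely contain $p$. The intervals may be chosen with full knowledge of $q$.

**Proposition 3.3.** *Fix any total order on $\Omega=\{-1,1\}^d$, and let $a>0$ and $s\ge1$. Let $q$ be uniform on $\Omega$. Let $U$ be a union of at most $\Delta$ intervals, where $(U,\Delta)$ is random and may depend on $q$ arbitrarily. Then*

$$\mathbb E\,T_a(q,U)\ \le\ \big(\mathbb E\,T_{sa}(q,U)\big)^{1/s}\,\big(2(d+1)^2\,\mathbb E\Delta\big)^{(1-1/s)/2}.$$

### 3.2 A Matching Variant of Stars

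We first need one distribution on orders that works at every distance scale.

**Proposition 3.4.** *Suppose $C>2$. There is a distribution $\mathcal O$ on total orders of $\mathcal X$ with the following property. For every $r\ge0$ and $\gamma\in[\frac1{2n},\frac12]$, there are a number $\beta\ge\gamma^\theta/L^4$ and a random family of disjoint intervals of the order, called cells, such that any two features $x,y$ lie in a common cell*

- *with probability at least $\beta$ if $D(x,y)\le r$, and*
- *with probability at most $\gamma\beta$ if $D(x,y)>cr$.*

For Jaccard similarity, $\mathcal O$ is the lexicographic MinHash order used in [1], with untruncated keys. For the other two measures it is built from spherical caps. That construction shows tightness in our cost model, and we do not claim that its keys are fast to evaluate. When $C\le2$, let $\mathcal O$ be any fixed order.

> **Multi-Window Stars**
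>
> **Input:** a dataset $P$ and a parameter $\gamma\in[\frac1{2n},\frac12]$.
>
> **Repeat** independently $R=\lceil40L^5\gamma^{-\theta}\rceil$ times:
>
> 1. Sort $P$ by an order drawn from $\mathcal O$.
> 2. For each $W=2,4,\dots,2^{\lceil\log_2n\rceil+1}$ and each offset $o\in\{0,W/2\}$, cut the list into blocks after every position congruent to $o$ modulo $W$.
> 3. In each block, compare a uniformly random leader with all other records.

This is an oblivious scheme of cost $O(Rn\log n)$.

**Theorem 3.5.** *Fix any of the three similarity measures, in any dimension. Let $1\le k<n$ and $\delta\in[0,1)$, and put $k_0=\max\{1,\delta k\}$. With $\gamma=k_0/(2n)$, Multi-Window Stars has cost $O(n(n/k_0)^\theta\log^6n)$, and its comparisons form a $(k,c,\delta)$-two-hop spanner with probability at least $1-1/n$.*

*With $\gamma=1/(2n)$, its cost is $O(n^{1+\theta}\log^6n)$. For any given $r$, its comparisons of dissimilarity at most $cr$ then form a $(1-cr,1-r)$-two-hop spanner with probability at least $1-1/n$.*

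Thus the optimal cost is $\tilde\Theta(n(n/k)^\theta)$ for every fixed $\delta\in(0,1)$. For threshold spanners it is $\tilde\Theta(n^{1+\theta})$ in the worst case over $r$.

### 3.3 The Number of Sorted Orders

The same tools give the number of orders needed when comparisons inside a window are free.

**Theorem 3.6.** *Let $1\le W<n$. Let $R$ be the least number of random data-independent orders such that, for every set of $n$ distinct points, the following holds with probability at least $1/2$: each point is within $W$ positions of a $c$-approximate nearest neighbor in some order. Then $R=\tilde\Theta((n/W)^\theta)$.*

## 4 Consequences for System Design

**Sketches and Leaders.** Either version of Stars, run with $R$ sketches and $\ell$ leaders, has cost $O(nR\ell)$. A worst-case guarantee therefore requires $R\ell=\tilde\Omega((n/k)^\theta)$, for every data-independent hash family, window size and bucket cap.

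**Small Approximation Factors.** The experiments of [1] take $c\approx1.01$. There $\theta=1$, and the worst-case cost is $\tilde\Theta(n^2/k)$. The much smaller costs observed in [1] cannot be explained by a sharper asymptotic worst-case analysis.

**What the Bound Does Not Cover.** The lower bound does not apply to algorithms that learn their partitions from the data, read prefix lengths to place their windows, or choose comparisons using earlier results. It also does not apply to orders that deliberately separate records with equal features. Finally, bucket rounds are charged at their worst-case rate, so the bound does not describe the actual work of uncapped all-pairs LSH on a given dataset.

# Appendix

## A A Noise Inequality for Intervals

We use the following published result.

**Theorem A.1** (Sağlam [16, Theorem 1.3]). *If $S$ is a symmetric matrix with nonnegative entries, $u,v$ are nonnegative unit vectors, and $i\ge j$ are positive integers of equal parity, then $\langle v,S^iu\rangle^j\ge\langle v,S^ju\rangle^i$.*

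**Corollary A.2.** *For any finite families of nonnegative functions $f_I,g_I$ on $\Omega$, any $a>0$, and any real $s\ge1$,*

$$\sum_I\langle f_I,T_ag_I\rangle\le\Big(\sum_I\langle f_I,T_{sa}g_I\rangle\Big)^{1/s}\Big(\sum_I\|f_I\|^2\sum_I\|g_I\|^2\Big)^{(1-1/s)/2}.$$

**Proof.** By continuity we may assume that $s=i/j$ is rational. Let $S$ be block diagonal, with one block $T_{a/(2j)}$ for each index $I$. Apply Theorem A.1, with exponents $2i\ge2j$, to the normalized concatenations of the $f_I$ and of the $g_I$. Undoing the normalization gives the claim. If either concatenation is zero, the claim is trivial. $\square$

**Proof of Proposition 3.3.** Use the order to identify $\Omega$ with $[2^d]$. Every interval is a disjoint union of dyadic intervals, with at most two of each length. After merging overlapping intervals, we can therefore write $U$ as a disjoint union of at most $2(d+1)\Delta$ dyadic intervals.

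For a dyadic interval $I$, let $f_I(x)\in[0,1]$ be the probability that $I$ is used, given $q=x$. Then for every $t$,

$$\mathbb E\,T_t(q,U)=\sum_I\langle f_I,T_t\mathbf 1_I\rangle.$$

Moreover $\sum_I\|f_I\|^2\le\sum_I\mathbb Ef_I(q)\le2(d+1)\mathbb E\Delta$, and $\sum_I\|\mathbf 1_I\|^2=d+1$. Corollary A.2 completes the proof. $\square$

## B Proofs for Section 3

### B.1 Proof of Theorem 3.1 and Corollary 3.2

A successful scheme has at least one round with probability at least $1/2$, so its cost is at least $n/2$. This proves the theorem when $n<100k$. Otherwise we use the hard dataset, for which $m\ge11$. Write $\nu=T_{sa}(q,\cdot)$. Since $0\le\theta-1/s\le1/L$, we have

$$x^{-1/s}\le e\,x^{-\theta}\qquad\text{for }1\le x\le n.\tag{2}$$

**Claim B.1.** *There is a number $r=r(n)>0$ such that the following event $\mathcal E$ has probability at least $0.9-o(1)$:*

1. *the sites and $p$ are distinct points;*
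2. *$D(p,q)\le r$, and $D(p,x)>cr$ for every other site $x$;*
3. *the site $q$ holds at least $k$ records.*

**Proof.** Fix $N$. The normalized Hamming distance between any two of the $m+1$ points is an average of $d$ independent bits. Its mean is $1/2$ if one of the points is a uniform background site. Otherwise its mean is $(1-e^{-t})/2=\frac t2(1+O(L^{-2}))$ for some $t\in\{a,sa,(1+s)a,2sa\}$. By Hoeffding's inequality, all these distances are within $2L^{-7/2}$ of their means, except with probability $O(n^{-6})$.

In that case all the distances are positive. The distance from $p$ to $q$ is at most $y_1=\frac a2(1+L^{-5/4})$. The distance from $p$ to any other site is at least $y_2=\frac{(1+s)a}2(1-L^{-5/4})$. As $1+s\ge C+1/L$, we get $y_2/y_1\ge C+1/(2L)$.

By (1), the ratio $\psi(y_2)/\psi(y_1)$ equals $y_2/y_1$, or its square root in the angular case, up to a factor $1+O(L^{-2})$. It therefore exceeds $c$, and we take $r=\psi(y_1)$.

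The proper partial sums of the composition form a uniform $(m-1)$-subset of $[n-2]$, and the parts are exchangeable. Hence a given part is smaller than $k$ with probability at most $(k-1)(m-1)/(n-2)\le1/10$. $\square$

On $\mathcal E$, the set $A_p$ consists of $p$ and the records at $q$. (The definition in [1] also admits all records within dissimilarity $1/M$, for a parameter $M$. This adds nothing here when $M\ge L^2$, since $\psi(y_2)>L^{-2}$.) We say that a round *hits* if $\mathcal E$ holds and the round compares $p$ with a record at $q$.

**Claim B.2.** *A fixed bucket round of cost $\Lambda n$ hits with probability $O(\Lambda m^{-\theta})$.*

**Proof.** The function $h$ partitions $\Omega$ into classes. Let $B$ be the class of $q$, let $Z$ be the number of other sites in $B$, and let $K$ be the multiplicity of the site $q$.

Suppose that $p\in B$ and that the bucket has $b$ records. Each pair in it is compared with probability $|\Gamma_b|/\binom b2\le2\Lambda/(b-1)$. So the round hits with probability at most $2\Lambda K/(b-1)$. Here $b-1$ is the total multiplicity of $Z+1$ sites, one of which is $q$. By exchangeability, averaging over the multiplicities gives $2\Lambda/(Z+1)$.

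Given $q$ and $N$, the variable $Z$ is independent of $p$ and dominates a $\mathrm{Bin}(N,\nu(B))$ variable. Therefore

$$\mathbb E\Big[\frac1{Z+1}\,\Big|\,q,N\Big]\le\min\Big\{1,\frac1{(N+1)\nu(B)}\Big\}\le\min\Big\{1,\frac4{m\,\nu(B)}\Big\}.$$

For each class $B$, define $f_B(x)=\mathbf 1_B(x)\min\{1,4/(m\,T_{sa}(x,B))\}$. The hitting probability is then at most $2\Lambda\sum_B\langle f_B,T_a\mathbf 1_B\rangle$. We have

$$\sum_B\langle f_B,T_{sa}\mathbf 1_B\rangle\le\frac4m,\qquad\sum_B\|f_B\|^2\le\sum_B\|\mathbf 1_B\|^2=1.$$

Corollary A.2 bounds the hitting probability by $2\Lambda(4/m)^{1/s}$, and (2) finishes the proof. $\square$

A sorting round may concentrate its comparisons on a few positions. We first show that it cannot predict the rank of $q$. Fix an order $\prec$, and let $J$ be the number of sites that strictly precede $q$.

**Claim B.3.** *For every $i\in\{0,\dots,m-1\}$, we have $\Pr[J=i]=O(L^2/m)$.*

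**Proof.** Put $m'=m-1$ and condition on $q$. Let $u$ and $v$ be the uniform measure and the $\nu$-measure of $\{x:x\prec q\}$. Define

$$\sigma^2=m'\big(u(1-u)+v(1-v)\big),\qquad\lambda=10L(1+\sigma),\qquad w=m'|v-u|.$$

Given $N$, the variable $J$ is a sum of independent bits. Its mean is $m'u+N(v-u)$, and its variance lies in $[\sigma^2/4,\sigma^2]$. Its characteristic function at $\xi$ has modulus at most $\exp(-2\,\mathrm{Var}(J)\sin^2(\xi/2))$. By Fourier inversion, each value of $J$ has probability $O(1/(1+\sigma))$. By Bernstein's inequality, $J$ is within $\lambda$ of its mean except with probability $n^{-2}$.

Call $N$ *relevant* if this mean is within $\lambda$ of $i$. When $w>0$, at most $1+2\lambda m'/w$ of the $\Omega(m')$ possible values of $N$ are relevant. Since $w\le m'$, the relevant fraction is $O(\min\{1,\lambda/w\})=O(\lambda/(\lambda+w))$. The last bound also holds when $w=0$. If any $N$ is relevant, then $|i-m'u|\le\lambda+w$. Combining these facts gives

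$$\Pr[J=i\mid q]\le n^{-2}+O\!\left(\frac L{1+|i-m'u|}\right).$$

Finally, $u$ is uniform on $\{0,2^{-d},\dots,1-2^{-d}\}$, and $2^d\ge m$. So $m'u$ falls in any given unit interval with probability $O(1/m)$. Summing the resulting harmonic series proves the claim. $\square$

When the sites are distinct, they split the rest of $\Omega$ into intervals $S_0,\dots,S_m$, listed in order and possibly empty. We call these intervals *slots*.

**Claim B.4.** *The probability that the sites are distinct and some slot has $\nu$-measure above $32L/(m-1)$ is at most $n^{-3}$.*

**Proof.** Fix $q$ and $N$. Generate the $N$ cloud sites by applying the quantile function of $\nu$ to independent uniform samples from $[0,1]$. A slot corresponds to a subinterval of $[0,1]$ that contains no sample and whose length is the measure of the slot.

Put $\eta=4L/N\le16L/(m-1)$. A subinterval longer than $2\eta$ contains one of at most $1/\eta\le n$ grid intervals of length $\eta$. Each of these is empty with probability at most $e^{-\eta N}=n^{-4}$. $\square$

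**Claim B.5.** *A fixed sorting round of cost $\Lambda n$ hits with probability $O(L^{11}\Lambda m^{-\theta})$.*

**Proof.** Sort the sites, breaking ties by index. Let $0=e_0<e_1<\dots<e_m=n-1$ be the partial sums of their multiplicities. By exchangeability, $\{e_1,\dots,e_{m-1}\}$ is a uniform $(m-1)$-subset of $[n-2]$ that is independent of the sites, and hence of $J$.

Suppose that the sites are distinct and that $p\in S_i$. Then $p$ has position $e_i+1$ in the full sorted list. The records at $q$ have positions in $Q_J$, where

$$Q_j=\{e_j+1,\dots,e_{j+1}+1\}.$$

Call $i$ *live* if $\Gamma$ joins $e_i+1$ to a position in $Q_J$. Let $\Delta$ be the number of live indices. Let $U$ be the union of their slots, or the empty set if the sites are not distinct. A hit implies $p\in U$. Given $q$, the set $U$ is independent of $p$. So the hitting probability is at most $\mathbb E\,T_a(q,U)$.

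To bound $\mathbb E\Delta$, fix an oriented edge $(x,y)$ of $\Gamma$. The probability that $x-1\in\{e_1,\dots,e_{m-1}\}$ is at most $(m-1)/(n-2)$. Given all the $e_i$, the position $y$ lies in at most two of the sets $Q_j$. By Claim B.3, it lies in $Q_J$ with conditional probability $O(L^2/m)$. Counting the indices $0$ and $m$ separately, and using $\Lambda\ge1$, we obtain

$$\mathbb E\Delta\le2+O(L^2|\Gamma|/n)=O(L^2\Lambda).$$

Claim B.4 now gives $\mathbb E\,T_{sa}(q,U)\le O(L/m)\,\mathbb E\Delta+n^{-3}=O(L^3\Lambda/m)$. By Proposition 3.3,

$$\mathbb E\,T_a(q,U)=O\Big((L^3\Lambda/m)^{1/s}\,(d^2L^2\Lambda)^{(1-1/s)/2}\Big)=O\big(dL^3\Lambda\,m^{-1/s}\big).$$

The claim follows from (2) and $d=\lceil L^8\rceil$. $\square$

**Completing the Proof.** On $\mathcal E$, a $(k,c)$-covering graph must join $p$ to a record at $q$. So some round hits with probability at least $\Pr[\mathcal E]/2\ge1/3$. When $k=1$, this uses the guarantee of the scheme only on datasets with distinct features.

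The rounds are independent of the dataset. We may therefore condition on them, apply Claims B.2 and B.5 with a union bound, and take expectations. This gives

$$\frac13\le O\big(L^{11}m^{-\theta}\big)\cdot\frac{\text{cost}}n.$$

Since $m=\Theta(n/k)$, Theorem 3.1 follows.

For Corollary 3.2, take $k=1$ and the threshold $r$ of Claim B.1. On $\mathcal E$, the points $p$ and $q$ must be connected, and $pq$ is the only permitted edge at $p$. So some round must hit, and the same calculation applies. $\square$

### B.2 Proof of Proposition 3.4

Here $\theta=1/(C-1)$. If $r=0$, take the cells to be singletons. If no two features have dissimilarity above $cr$, take the whole space as one cell. Both choices work for any order, with $\beta=1$. We exclude these cases below.

**Jaccard Similarity.** Order sets lexicographically by an infinite sequence of independent MinHash values [9]. Each value agrees on $x$ and $y$ with probability $1-D(x,y)$. We have $r<1/c<1/2$.

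Let $\ell$ be the least integer with $(1-r)^\ell\le\gamma^\theta$, and let the cells be the classes of sets that agree on the first $\ell$ values. Put $\beta=(1-r)^\ell\ge\gamma^\theta/2$. A near pair shares a cell with probability at least $\beta$. A far pair does so with probability at most $(1-cr)^\ell\le\beta^c\le\gamma\beta$.

**Cosine and Angular Similarity.** We use the spherical cap hash (see [3]) at widely separated scales, as is done for orderings in [10, 12]. For $\tau\ge1$, let $h_\tau(x)$ be the first index $i$ with $\langle g_i,x\rangle\ge\tau$, where the $g_i$ are independent standard Gaussian vectors.

Let $x$ and $x'$ have angle $\alpha$, and put $\zeta=\tan(\alpha/2)$. Polar coordinates in their plane give

$$\Pr[\langle g,x\rangle\ge\tau,\ \langle g,x'\rangle\ge\tau]=\frac1\pi\int_{\alpha/2}^{\pi/2}e^{-\tau^2/(2\cos^2\phi)}\,d\phi.$$

Substituting $u=\tan\phi$, the probability of the second event given the first is

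$$F_\tau(\zeta)=\frac{\int_\zeta^\infty w(u)\,du}{\int_0^\infty w(u)\,du},\qquad w(u)=\frac{e^{-\tau^2u^2/2}}{1+u^2}.$$

The collision probability of $h_\tau$ is $H_\tau=F_\tau/(2-F_\tau)$, which is decreasing in $\zeta$. The denominator above is $\Theta(1/\tau)$. We obtain three estimates:

- $H_\tau(\zeta)\le e^{-\tau^2\zeta^2/2}$, because $w(\zeta+u)\le e^{-\tau^2\zeta^2/2}w(u)$.
- $1-H_\tau(\zeta)=O(\tau\zeta)$, because $w\le1$.
- If $\zeta\le3$ and $y=\tau\zeta\ge1$, then $H_\tau(\zeta)=\Omega(e^{-y^2/2}/y)$, by integrating $w$ over $[\zeta,\zeta+1/(\tau y)]$.

To draw the order, choose $\xi$ uniformly from $[0,1)$ and set $\tau_j=n^{\xi+j}$ for $j\ge0$. Sort lexicographically by independent hashes $(h_{\tau_0},h_{\tau_1},\dots)$, and break any remaining ties by a fixed order.

Now let $\zeta$ and $\zeta'$ correspond to the dissimilarities $r$ and $cr$. For cosine similarity, $\zeta^2=r/(2-r)$ and $r<2/c<1$. For angular similarity, $\zeta=\tan(\pi r/2)$ and $r<1/c<1/\sqrt2$. In both cases $\zeta\le3$ and $\zeta'^2\ge C\zeta^2$. The angular case uses convexity of the tangent.

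Define $y_0$ by $e^{-y_0^2/2}=(\gamma/L)^\theta$, so that $3\le y_0=O(\sqrt L)$. Since $y_0/\zeta\ge1$, some $j\ge0$ satisfies $\tau_j\zeta\in[y_0,y_0+1/y_0]$ with probability

$$\omega=\ln(1+y_0^{-2})/L=\Omega(L^{-2}).$$

If there is such a $j$, let the cells be the classes of $(h_{\tau_0},\dots,h_{\tau_j})$. Otherwise take no cells.

When $j$ exists, a near pair is separated by one of the hashes before $h_{\tau_j}$ with probability $O(y_0/n)\le1/2$. So a near pair shares a cell with probability at least

$$\beta=\kappa\,\omega\,e^{-y_0^2/2}/y_0,$$

for an absolute constant $\kappa>0$. This is $\Omega(\gamma^\theta L^{-7/2})$, and hence at least $\gamma^\theta/L^4$. A far pair shares a cell with probability at most

$$\omega\,e^{-Cy_0^2/2}=\beta\cdot\frac{y_0}\kappa\cdot\frac\gamma L\le\gamma\beta.\qquad\square$$

### B.3 Proof of Theorem 3.5

The cost bounds follow from the value of $R$.

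**Case 1: $C\le2$.** Each round has a block containing all records, so a uniformly random record is compared with everything. If that record lies in $N_k(p)$, then all of $A_p$ is within two hops of $p$ in $G[A_p]$. This has probability $k/n\ge\gamma$ in each round. For a threshold spanner, it suffices that each record is this leader once, which has probability $1/n\ge\gamma$ in each round. Since $R\ge40L/\gamma$, a union bound proves both statements.

**Case 2: $C>2$.** Any run of $b$ consecutive positions lies in a block of size less than $4b$. To see this, take $W$ with $2b\le W<4b$. The cuts of the two offsets alternate at distance $W/2\ge b$, so at most one of them splits the run.

Fix $p$, and apply Proposition 3.4 with $r=r_k(p)$. Before a given round, let $V$ be the set of members of $N_k(p)$ that are not yet within two hops of $p$ in $G[A_p]$. Suppose $|V|>\delta k$. Then $|V|\ge k_0=2\gamma n$.

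Let $X$ count the members of $V$ in the cell of $p$, and let $Y$ count the records outside $A_p$ in that cell. Set both to zero if $p$ is in no cell. If the cell holds $b$ records, they form a run, and we choose a block containing it as above. With probability at least $(b-Y)/(4b)$, the leader of this block lies in $A_p$. In that event all $X$ records leave $V$. As $X\le b$, we have $X(b-Y)/(4b)\ge(X-Y)/4$. So the expected decrease of $|V|$ is at least

$$\frac{\mathbb EX-\mathbb EY}4\ge\frac{\beta|V|-n\gamma\beta}4\ge\frac{\beta|V|}8.$$

The expectation of $|V|\cdot\mathbf 1\{|V|>\delta k\}$ therefore shrinks by a factor $1-\beta/8$ in each round. Since $R\beta\ge40L$, it is at most $n^{-4}$ at the end. Markov's inequality and a union bound over $p$ prove the first statement.

For the threshold statement, fix $p$ and $q$ with $D(p,q)\le r$. Let $Y$ count the records that share a cell with both and have dissimilarity above $cr$ from at least one of them. Then $\mathbb EY\le n\gamma\beta=\beta/2$. So with probability at least $\beta/2$, the two records share a cell and $Y=0$. The leader of the corresponding block then lies in that cell with probability at least $1/4$, and it gives a path of at most two permitted edges. The pair fails in all rounds with probability at most $n^{-5}$. A union bound over pairs completes the proof. $\square$

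### B.4 Proof of Theorem 3.6

**Lower Bound.** Use the hard dataset with $k=1$, and fix an order. Let $U$ be the interval strictly between the $W$-th site before $q$ and the $W$-th site after $q$. Extend $U$ to the end of $\Omega$ on any side where that site does not exist, and set $U=\emptyset$ if the sites are not distinct. On $\mathcal E$, the point $p$ is within $W$ positions of $q$ only if $p\in U$.

The interval $U$ consists of at most $2W$ slots and at most $2W$ sites. A single point has $\nu$-measure at most $e^{-da/4}\le n^{-3}$. Claim B.4 therefore gives $\mathbb E\,T_{sa}(q,U)=O(WL/n)$. By Proposition 3.3 with $\Delta=1$, and by (2),

$$\Pr[p\in U]=O\big(dL\,(W/n)^\theta\big).$$

A union bound over the orders gives $R=\Omega((n/W)^\theta/L^9)$.

**Upper Bound.** Let $q$ be the nearest neighbor of $p$. If $C\le2$, order the features by independent uniform labels. Then $q$ is within $W$ positions of $p$ with probability at least $W/n$.

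If $C>2$, apply Proposition 3.4 with $r=D(p,q)$ and $\gamma=W/(2n)$. Given that $p$ and $q$ share a cell, the expected number of points outside $A_p$ in that cell is at most $n\gamma=W/2$. So with probability at least $\beta/2$, they share a cell with fewer than $W$ such points. Walking from $p$ toward $q$, we then meet a point of $A_p$ within $W$ steps.

In both cases, $O((n/W)^\theta L^5)$ independent orders serve all points with probability at least $1/2$. $\square$
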